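# Counting Smooth Clusters Below the Resolution of Manifold Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $N$ points sampled uniformly from either one smooth $d$-dimensional surface, or several such surfaces at distance at least $\delta$ from each other. For $C^2$ surfaces, the higher-order spectral method of Arias-Castro, Chen and Lerman finds the number of clusters when $\delta\gg(\log N/N)^{2/d}$. We determine, up to constants, the smallest separation at which one cluster can be told from several. It is $(N^3\log N)^{-1/d}$ for $d=1,4$, it is $N^{-3/d}$ for $d=2,3$, and it is $N^{-2/d-2/(d+4)}$ for $d\ge5$. We obtain the corresponding result for every integer smoothness $r\ge2$. The thickness of a cluster can be estimated down to the same scale, and we prove this optimal for $d\le4$. In contrast, telling two space curves from three requires the separation of the spectral method, logarithm included.

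## 1 Introduction

In multi-manifold clustering, the data lie near a few smooth surfaces and the task is to group them accordingly. Arias-Castro, Chen and Lerman [2] showed that higher-order spectral clustering (HOSC) separates surfaces that are much closer to each other than neighboring sample points are. HOSC needs the number of clusters and their thickness, called the jitter, and [2, Sec. 2.1] estimates both. The two estimators work down to about $(\log N/N)^{2/d}$.

This is also the best precision with which a single $C^2$ surface can be located [8, 9], so it looks like a natural limit. We show that it is the limit for counting clusters in general. For deciding whether there is more than one cluster, and for estimating the jitter, the limit is smaller by a power of $N$. Our main result identifies the first of these limits in every dimension.

### 1.1 Generative Model

We use the model of [2], without outliers. Fix $1\le d<D$ and an integer $r\ge2$. Let $\mathcal S$ be the class of compact, connected, $d$-dimensional $C^r$ submanifolds of $(0,1)^D$ without boundary and with reach at least $1/\kappa$. Within distance $1/(4\kappa)$ of any of its points, such a surface is a graph over its tangent space. When $r\ge3$, we require the derivatives of order $3,\dots,r$ of that graph to be bounded by $\kappa$.

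Given $S_1,\dots,S_K\in\mathcal S$ and a jitter level $\tau\ge0$, we draw $N_k$ points uniformly from the $\tau$-neighborhood $B(S_k,\tau)\subset\mathbb R^D$, or from $S_k$ itself when $\tau=0$. The $N=\sum_kN_k$ points are observed in random order. We assume that
$$\operatorname{dist}(S_k,S_l)\ge\delta,\qquad N_k\le\zeta N_l,\qquad\forall k\ne l,$$
and that $K\le\bar K$. The constants $\zeta>1$, $\bar K\ge2$ and $\kappa\ge\kappa_0(d,D,r)$ are fixed. The *risk* of a test is the sum of its worst-case type I and type II error probabilities.

### 1.2 Performance in terms of Separation

The critical scale is
$$
\mathrm{res}_N:=\begin{cases}
N^{-(r+1)}(\log N)^{-(r-1)},&d=1;\\
N^{-(r+1)/d},&d=2,3;\\
N^{-(r+1)/4}(\log N)^{-1/4},&d=4;\\
N^{-r/d-r/(d+4r-4)},&d\ge5.
\end{cases}\tag{1}
$$
For example, two $C^2$ surfaces in $\mathbb R^3$ can be told from one at separation of order $N^{-3/2}$, whereas [2] needs $\log N/N$.

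Here is a heuristic for (1). Let $\epsilon=N^{-1/d}$ be the typical spacing of the sample. The slope of a surface can be learned to within $\epsilon^{r-1}$, so the difference in height between two points at distance $s$ can be predicted to within $\epsilon^{r-1}s$. A second sheet adds about $\delta^2$ to the variance of that difference. Pairs with $s\gg\delta^{1/r}$ carry no evidence, because wrinkles on a single surface have the same effect on them. The total information is thus about
$$N^2\int_0^{\delta^{1/r}}\Big(1\wedge\frac{\delta}{\epsilon^{r-1}s}\Big)^4s^{d-1}\,ds.$$
Setting this equal to one gives (1) for $d\ge2$. On a curve, $(r+1)$-tuples with gaps of very different sizes contribute the additional logarithms.

### 1.3 Other Work

To our knowledge, the best previous guarantees for these problems are [2, Props. 2 and 3], together with the extension to $(\log N/N)^{r/d}$ indicated for the jitter in [2, Sec. 4.4]. The empty-band argument for optimality in [2, Sec. 2] gives a bound of order $\tau/N$, which is void without jitter. Estimating the surfaces first cannot take one below $N^{-r/d}$ [1, 8, 9]. Results on homology inference [4] and on neighborhood graphs [10] need a separation at least as large as the sample spacing.

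The closest techniques come from variance estimation in regression, where close pairs were used by Robins et al. [11]. Recently, Dobriban, Mukherjee, Robins and Wang [6], and Aronow and Lopatto [3], corrected the difference across a close pair by a polynomial fitted at a coarser scale. They consider noise of constant order, but at vanishing noise their contrasts reach the scale $N^{-(r+1)/d}$. Our upper bound for $d=2,3$ is an adaptation of their idea. Our results show that this scale is optimal in these two dimensions and in no other.

For $d\ge4$ we also extrapolate squared differences to distance zero, in the spirit of [13], and use the doubling of smoothness familiar from quadratic functionals [5].

Hiding noise in a rapidly varying function is a known route to lower bounds [3, 12]. Those arguments rely on moment matching, on noise of constant order and on irregular design densities. Our data lie exactly on the surfaces and are exactly uniform there. We use instead an inclusion–exclusion identity (Lemma 6), which makes one random surface locally identical in law to a mixture of two disjoint ones. We also reweight priors by total mass, a device that appears in Poissonized form in [3].

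### 1.4 Content

Section 2 states the results and Section 3 lists what remains open. Appendix A collects preliminaries, Appendix B proves the main theorem, and Appendix C proves the other results.

## 2 Theoretical Guarantees

**Theorem 1.** *Let $\tau=0$ and consider testing $K=1$ against $K\ge2$. For every $\gamma\in(0,1)$ there are constants $c,C>0$ such that, for $N$ large enough:*

*(a) if $\delta\le c\,\mathrm{res}_N$, every test has risk at least $1-\gamma$;*

*(b) if $\delta\ge C\,\mathrm{res}_N$, some test has risk at most $\gamma$.*

The constants depend only on $\gamma,d,D,r,\kappa,\zeta,\bar K$. The lower bound holds in every codimension and uses only $K=2$. The test is outlined below and specified in Appendix B.2.

> **Algorithm 1: One cluster or several**
>
> **Input:** three disjoint subsamples of size $n=\lfloor N/6\rfloor$.
>
> **1.** Fit one surface to the first subsample, to a small constant precision. Reject if this fails. Otherwise, use it to write nearby points in tangential and normal coordinates $(U_i,V_i)$.
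>
> **2.** Interpolate the second subsample by a function $\hat f$ with $r$ bounded derivatives. Reject if this fails.
>
> **3.** On the third subsample, compute the residuals $W_i=V_i-\hat f(U_i)$ and a weighted average $T$ of their squared differences across unusually close points.
>
> **4.** Reject if $T$ exceeds a constant multiple of $\mathrm{res}_N^2$.

### 2.1 Estimating the Jitter

**Theorem 2.** *Let $K=1$. For every $\gamma\in(0,1)$ there are constants $c,C,\tau_0>0$ such that, for $N$ large enough:*

*(a) there is an estimator $\hat\tau$ such that, for all $S_1\in\mathcal S$ and $\tau\le\tau_0$, with probability at least $1-\gamma$,*
$$|\hat\tau-\tau|\le\gamma\tau+C\,\mathrm{res}_N;$$

*(b) if $d\le4$ and $0<\tau_1\le c\,\mathrm{res}_N$, every test of $\tau=0$ against $\tau=\tau_1$ has risk at least $1-\gamma$.*

In comparison, [2, Prop. 2] recovers $\tau$ within a slowly diverging factor, and only down to about $(\log N/N)^{2/d}$.

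### 2.2 When There May Be Three Clusters

**Proposition 1.** *Let $d=1$, $D\ge3$, $\tau=0$, and let $\kappa,\zeta$ be large enough. There is $c>0$ such that, if $\delta\le c(\log N/N)^r$, the minimax risk for testing $K=2$ against $K=3$ tends to one.*

For $r=2$, the eigenvalue rule of [2, Prop. 3] succeeds whenever $\delta\gg(\log N/N)^2$. It is therefore optimal for counting space curves. Telling one cluster from two only requires seeing two sheets somewhere. Telling two from three may require following both strands along the whole stretch where they run together.

## 3 Open Extensions

We have not proved Theorem 2(b) for $d\ge5$. The obstacle is that the uniform law on a tube is not exactly a mixture of shifted copies of its central surface, so Lemma 6 does not apply. We also do not know the critical separation for two clusters against three when $d\ge2$ or $D=d+1$. Finally, we have made no attempt to make Algorithm 1 computationally efficient.

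## Appendix A: Preliminaries

Throughout, we write
$$q=D-d,\qquad\epsilon=N^{-1/d},\qquad h=\mathrm{res}_N^{1/r},\qquad t=h/\epsilon.$$
In each of the four cases of (1),
$$\epsilon/t\to0,\qquad\log(1/t)\asymp\log N,\qquad Nt^{dr}\le1,\qquad Nt^{d+4r-4}\le1.\tag{2}$$

The $W^{j,\infty}$ norm is denoted $\|\cdot\|_j$. The symbols $\lesssim$, $O$, $o$ and $O_P$ are uniform over the model. For finite measures, $|\mu|$ is the mass and $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. For probability measures, $H^2$ is subadditive over products and does not increase under measurable maps, and $H$ bounds the total variation distance.

### A.1 Geometrical Results

**Lemma 1.** *For every $\beta\in(0,1)$ there are $\rho,\eta,C_0>0$ with the following property. Let $S,\hat S\in\mathcal S$, with every point of $S$ within $5\eta$ of $\hat S$. Take orthonormal coordinates $(u,v)\in\mathbb R^d\times\mathbb R^q$ centered at a point of $\hat S$, with $\mathbb R^d$ tangent to $\hat S$. Then $S\cap\{|u|,|v|\le2\rho\}$ is the graph of a function $f$ on $\{|u|\le2\rho\}$ with $|f|\le\rho/2$, $|df|\le\beta$ and $\|f\|_r\le C_0$.*

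*Proof.* Surfaces in $\mathcal S$ are graphs over their tangent spaces in balls of a fixed radius, with bounded second derivatives [2, Lem. 2]. By the Arzelà–Ascoli theorem, every sequence in $\mathcal S$ has a subsequence converging in $C^1$ to a compact connected $d$-manifold without boundary. If one such manifold contains another, the two are equal.

Hence, as $\eta\to0$, the surface $S$ has a point at distance $o(1)$ from the origin where its tangent space makes an angle $o(1)$ with $\mathbb R^d$. Take $\rho$ to be a small multiple of $\beta/\kappa$, then take $\eta$ small, and apply the inverse function theorem. ∎

**Lemma 2.** *Let $S$ have reach at least $1/\kappa$, let $x\in S$, and let $\mathcal V$ be a $q$-dimensional subspace with unit ball $B_q$. Suppose the tangent space at $x$ is the graph of a linear map $A:\mathcal V^\perp\to\mathcal V$ with $|A|\le1$. For small $\tau$, the section $\{w\in\mathcal V:|w|\le4\tau,\ x+w\in B(S,\tau)\}$ lies between the two ellipsoids*
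$$(1\pm C|A|^2\tau)\,\tau\,(I+AA^\top)^{1/2}B_q.$$

*Proof.* Let $w',w''$ be the tangential and normal parts of $w$ at $x$. By [2, Lem. 2], $\operatorname{dist}(x+w,S)\le|w''|+2\kappa|w'|^2$. The point $x+w''/(\kappa|w''|)$ is at distance $1/\kappa$ from $S$ [7, Th. 4.8], which gives $\operatorname{dist}(x+w,S)\ge|w''|-\kappa|w'|^2$. Finally, $|w'|\le|A||w|$ and $|w''|^2=w^\top(I+AA^\top)^{-1}w$. ∎

For the graphs of small slope to which we apply Lemma 2, the restriction $|w|\le4\tau$ is automatic.

### A.2 Approximation Bounds

**Lemma 3.** *Consider $n\asymp N$ independent points whose laws dominate a fixed multiple of Lebesgue measure on a fixed cube $Q\subset\mathbb R^d$. Simultaneously for all $g$ with $\|g\|_r\le2C_0$ and $|g|\le\tau'$ at the points in $Q$,*
$$\|dg\|_{L^4(Q)}\le O_P(\epsilon^{r-1})+C\tau'/\epsilon.$$
*If $d\ge2$ and $\tau'=0$, then also $\sup_Q|dg|\lesssim(\epsilon\log N)^{r-1}$, with probability tending to one.*

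*Proof.* Call a cube *full* if each of its $m^d$ congruent subcubes contains a point. If $m=m(d,r)$ is large, the supremum of a polynomial of degree less than $r$ over a full cube is at most twice its maximum over the points in that cube. Comparing $g$ with its Taylor polynomial gives $|dg|\lesssim s^{r-1}+\tau'/s$ on a full cube of side $s$.

Let $R(x)$ be the smallest side $s\ge\epsilon$ of a full dyadic subcube of $Q$ containing $x$, with $R(x)=1$ if there is none. Then $|dg|\lesssim R^{r-1}+\tau'/\epsilon$, and $\mathbb P(R(x)>s)\le m^de^{-cNs^d}$ for every dyadic side $s\ge\epsilon$. Hence $\mathbb E\int_QR^{4r-4}\lesssim\epsilon^{4r-4}$, which proves the first claim. The second follows from a union bound over the cubes of side about $\epsilon\log N$. ∎

**Lemma 4.** *Let $\phi$ be supported in $\{|z|\le h\}$, with $\int|\phi|\lesssim1$ and $\int\phi P=P(0)$ for all polynomials $P$ of degree less than $2r$. Suppose $\|g\|_r,\|p\|_{r-1},\|p'\|_{r-1}\lesssim1$, with $p,p'$ supported in a fixed compact subset of the interior of $Q$. Put $e(x,z)=g(x+z)-g(x)$. Then, uniformly over $x\in\operatorname{supp}p$,*
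$$\int\phi(z)e(x,z)p'(x+z)\,dz=O(h^r),$$
*and*
$$\iint\phi(z)|e(x,z)|^2p(x)p'(x+z)\,dx\,dz=O(h^{2r}).$$

*Proof.* By Taylor's theorem, $e(x,z)p'(x+z)$ is within $O(|z|^r)$ of a polynomial in $z$ of degree less than $2r$ that vanishes at $0$. This gives the first bound.

For the second, write $e(x,z)=\int_0^1dg(x+sz)z\,ds$. The integral over $x$ becomes a sum of averages of terms
$$z_\mu z_\nu\int\prod_{j=1}^4g_j(x+s_jz)\,dx,\qquad\|g_j\|_{r-1}\lesssim1,\quad s_j\in[0,1].$$
We claim that the last integral has bounded derivatives in $z$ up to order $2r-2$. By mollification we may take the $g_j$ smooth. In such a derivative, at most one factor is differentiated more than $r-1$ times. Integration by parts moves the excess to the other factors, which then carry at most $r-1$ derivatives in total. This proves the claim.

Each term is therefore within $O(|z|^{2r})$ of a polynomial of degree less than $2r$ that vanishes at $0$. ∎

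### A.3 A Perturbation Bound

**Lemma 5.** *Let $\omega\in\mathbb R^m$ have independent coordinates with density $\varrho(x)\propto(1-x^2)_+^{12}$. Let $\Delta$ be independent of $\omega$, with $\mathbb E\Delta=0$ and $|\Delta|\le\lambda$. Then the laws of $\omega$ and $\omega+\Delta$ satisfy $H^2\le C_m(1\wedge\lambda^4)$.*

*Proof.* Assume $\lambda\le1$. The density of $\omega$ is $p=\varphi^4$ with $0\le\varphi\in C_c^2$, so that $|\nabla^2p|\lesssim\varphi^2$. Since $\Delta$ is centered, the density $\tilde p$ of $\omega+\Delta$ satisfies $|\tilde p-p|\lesssim\lambda^2(\varphi+\lambda)^2$. Therefore
$$|\sqrt{\tilde p}-\sqrt p|\le\min\big(|\tilde p-p|/\varphi^2,\ |\tilde p-p|^{1/2}\big)\lesssim\lambda^2.$$
Both densities vanish outside $[-2,2]^m$. ∎

## Appendix B: Main Proofs

### B.1 Proof of Theorem 1(a)

Fix a small $\theta>0$ and let $\delta=\theta^2h^r$. In this section, implicit constants do not depend on $\theta$, and $N$ is large given $\theta$.

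We work around the unit sphere $\Sigma\subset\mathbb R^{d+1}$. At the end we shrink everything by a factor 4 and translate it into the unit cube, which only affects constants. Identify $(u,v)\in\Sigma\times\mathbb R^q$, $|v|<1$, with the point $((1+v^1)u,v^2,\dots,v^q)\in\mathbb R^D$. The graph $S_f$ of $f:\Sigma\to\mathbb R^q$ has area element
$$J_f=(1+f^1)^d\det(I+A^\top A)^{1/2},\qquad A=df/(1+f^1).\tag{3}$$
If $f\in C^r$ and $\|f\|_r$ is small, the rescaled $S_f$ belongs to $\mathcal S$; see [7, Th. 4.19] for the reach.

**The priors.** Fix a smooth function $\psi$ on $\mathbb R^{d+1}$, equal to 1 on $\{|y|\le2\}$ and to 0 on $\{|y|\ge3\}$. Let $\mathcal N_\ell$ be a maximal $\ell$-separated subset of $\Sigma$. The surfaces are built from two independent ingredients.

The first is the *mask*, which will hide close pairs:
$$F(u)=\theta\sum_{\ell\in\mathcal L}\sum_{z\in\mathcal N_\ell}(\ell/\epsilon)^{1/2}\ell^r\,(\psi P_{\ell,z})\Big(\frac{u-z}{\ell}\Big),\qquad\mathcal L=\{2^{-j}\epsilon:j\ge0\}.$$
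Each $P_{\ell,z}$ is a polynomial map $\mathbb R^{d+1}\to\mathbb R^q$ of degree at most $r$, and all coefficients are independent with density $\varrho$. The series converges in $C^r$, and $\|F\|_j\lesssim\theta\epsilon^{r-j}$ for $j\le r$.

The second consists of the *wrinkles*, which will hide isolated points. For $Z\subset\mathcal N_h$, let $\psi_Z(u)=\prod_{z\in Z}\psi((u-z)/h)$, and let the $\xi_Z$ be independent uniform signs. Define
$$G_0=\sum_{\#Z\text{ odd}}\xi_Z\psi_Z,\qquad G_1=\sum_{\#Z\text{ even},\ Z\ne\emptyset}\xi_Z\psi_Z.$$
Only boundedly many terms are nonzero near any point, so $\|G_b\|_j\lesssim h^{-j}$. Both fields are centered. Their germs on sets that are more than $6h$ apart are independent.

**Lemma 6.** *Every $u\in\Sigma$ has a neighborhood on which $G_0$ and $G_1+\xi_\emptyset$ have the same law.*

*Proof.* Choose $z\in\mathcal N_h$ within $h$ of $u$, so that $\psi_{\{z\}}=1$ near $u$. The map $Z\mapsto Z\triangle\{z\}$ is a bijection from the odd sets to the even sets, including the empty set. It leaves $\psi_Z$ unchanged near $u$. ∎

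With $e_1$ the first basis vector of $\mathbb R^q$, define the random measures
$$\Lambda_0=\mathrm{vol}_d|_{S_{F+\delta G_0e_1}},\qquad\Lambda_1=\tfrac12\sum_\pm\mathrm{vol}_d|_{S_{F+\delta(G_1\pm1)e_1}}.$$
The three functions involved have $\|\cdot\|_r\lesssim\theta$ and slope $O(\alpha)$, where $\alpha=\theta\epsilon^{r-1}$. The two surfaces in $\Lambda_1$ are at least $\delta$ apart.

Put $\mathbb M_b=\mathbb E\,\Lambda_b^{\otimes N}$ and $\mathbb P_b=\mathbb M_b/|\mathbb M_b|$. To sample from $\mathbb P_b$, one draws the surfaces from their law reweighted by $|\Lambda_b|^N$, and then draws $N$ independent points uniformly from their union. Under $\mathbb P_1$, the ratio of the cluster sizes tends to one in probability. It therefore suffices to prove that
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\lesssim\theta^{1/4}.\tag{4}$$
Write the observations as $(u_i,v_i)$. Under either $\mathbb P_b$, given the surfaces, the $u_i$ are independent with a common bounded density.

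**Grouping the points.** Fix distinct $u_1,\dots,u_N$. Let $s_a(i)$ be the distance from $u_i$ to its $a$th nearest neighbor, divided by $\epsilon$ and capped at 1. Say that a set of these points is *isolated at scale $\ell\in\mathcal L$* if its diameter is at most $\ell$ and all other points are more than $4\ell$ away from it.

**Lemma 7.** *The points can be partitioned into groups $I$ of size at most $r+1$, each isolated at a scale $\ell_I$ with $\ell_I\gtrsim\epsilon s_{r+1}(i)$ for all $i\in I$.*

*Proof.* Fix $i$, and let $\ell_0\in\mathcal L$ be the largest scale with $8\ell_0<\epsilon s_{r+1}(i)$. The $r+1$ intervals $(\ell/2,8\ell]$, for $\ell=16^{-a}\ell_0$ and $0\le a\le r$, are disjoint. Together they contain at most $r$ of the distances from $u_i$, so one of them contains none. For that scale $\ell(i)$, the set $I(i)$ of points within $\ell(i)/2$ of $u_i$ is isolated and has size at most $r+1$.

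Two isolated sets that intersect are nested, so the maximal sets among the $I(i)$ form a partition. Let $\ell_I$ be the largest scale at which $I$ is isolated. For $i\in I$, either $I=I(i)$ or $\operatorname{diam}I>4\ell(i)$. In both cases $\ell_I\ge\ell(i)$. ∎

Assign to $I$ the polynomial $P_{\ell_I,z}$, where $z\in\mathcal N_{\ell_I}$ is within $\ell_I$ of a point of $I$. Its cutoff equals 1 on $I$ and vanishes near every other sample point. Let $\omega_I$ be its coefficient vector.

Let $\vartheta(i)$ be the angle at $u_i$ between the geodesics to its two nearest neighbors. Dropping $i$ on the right-hand side, define
$$\lambda_i=\frac{\theta t^r}{s_1\Pi},\qquad\Pi=(s_2\vee s_{r+1}\sin\vartheta)\;s_3\cdots s_r\;s_{r+1}^{1/2}.$$

**Lemma 8.** *For $i\in I$, there is a change of $\omega_I$ of norm $O(\lambda_i)$ that adds $\delta$ to a given coordinate of $F(u_i)$ and leaves the other coordinates, and all other $F(u_j)$, unchanged.*

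*Proof.* Write $\ell=\ell_I$. For each other point of $I$, take an affine function of $(u-z)/\ell$ that vanishes there and equals 1 at $u_i$. These points are the nearest neighbors of $u_i$, and the $a$th function can be chosen with coefficients $O(\ell/(\epsilon s_a))$. Multiply these at most $r$ functions together, and multiply the result by $\delta/(\theta(\ell/\epsilon)^{1/2}\ell^r)$. Since $\ell\gtrsim\epsilon s_{r+1}\ge\epsilon s_a$ for all $a\le r$, the coefficients are
$$O\big(\theta t^r/(s_1s_2\cdots s_rs_{r+1}^{1/2})\big).$$

It remains to show that $s_2$ may be replaced by $s_{r+1}\sin\vartheta$. If $\#I\le2$, the same computation allows $s_{r+1}$ in place of $s_2$. Otherwise, $u_i$ is at distance $\gtrsim\epsilon s_1\sin\vartheta$ from the line through its two nearest neighbors. We then replace the first two affine functions by a single one that vanishes on this line. ∎

Call a group *crowded* if two of its points are within $6h$ of each other.

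**Lemma 9.** *Under either $\mathbb P_b$,*
$$\mathbb E\sum_{I\text{ crowded}}\ \sum_{i\in I}(1\wedge\lambda_i^4)\lesssim\theta.$$
*For $d\le4$, the same holds with the sum taken over all groups.*

*Proof.* Put $\lambda=\theta t^r$, and condition on the surfaces and on $u_i$. Rescale by $1/\epsilon$ about $u_i$, and let $y_1,\dots,y_m$ be those of its $r+1$ nearest neighbors that lie in the unit ball. Since $N\epsilon^d=1$, a union bound over their indices shows that, for each $m$, their joint density is bounded by a constant.

In particular, the law of $(s_1,\dots,s_{r+1})$ is at most $C\nu^{\otimes(r+1)}$, restricted to $s_1\le\dots\le s_{r+1}$. Here $\nu$ is $s^{d-1}ds$ on $(0,1)$ plus a unit mass at 1. For $d\ge2$ we may include $\vartheta$ in this bound, with measure $d\vartheta$ on $(0,\pi)$; the angle plays no role when $s_2=1$.

*Case $d=1$.* The region $s_2\le\lambda$ has probability $O(\lambda^2)$. Elsewhere, integrating over $s_1$ gives $O(\lambda/(s_2\cdots s_rs_{r+1}^{1/2}))$. Hence
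$$\mathbb E(1\wedge\lambda_i^4)\lesssim\lambda\log^{r-1}(1/\lambda)\lesssim\theta/N.$$

*Case $2\le d\le4$.* Integrating over $s_1$ gives $O((\lambda/\Pi)^d)$, with an extra factor $\log(1/\lambda)$ when $d=4$. Now
$$\Pi\ge(\sin\vartheta)^{1/8}s_2^{7/8}s_3\cdots s_{r+1}.$$
It follows that $\Pi^{-d}$ has a finite integral. Indeed, the angular factor is integrable, and integrating $s_2,s_3,\dots$ in this order leaves at each step the next variable raised to the power $d/8$. By (1), $N\,\mathbb E(1\wedge\lambda_i^4)\lesssim\theta^d$.

*Case $d\ge5$.* Use $\lambda_i^4\le\lambda^4\prod_{a\le m}|y_a|^{-4}$. If the group of $i$ is crowded, then two of $0,y_1,\dots,y_m$ are within $6t$ of each other. The integral of $|y|^{-4}$ is $O(1)$ over the unit ball and $O(t^{d-4})$ over any ball of radius $6t$. The expectation in the lemma is therefore $O(N\lambda^4t^{d-4})=O(\theta^4)$. ∎

**Comparing the mixtures.** Let $\xi_1,\dots,\xi_N$ be new independent signs, and put
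$$f_{0,i}=F+\delta G_0e_1,\qquad f_{1,i}=F+\delta(G_1+\xi_i)e_1.$$
Fix $u_1,\dots,u_N$ such that $\ell_I\ge2h$ for all $I$. Let $\omega^\circ$ collect the mask coefficients not assigned to any group, and define
$$\mu_{b,I}(E)=\mathbb E\Big[\prod_{i\in I}J_{f_{b,i}}(u_i)\;\mathbf 1\{(f_{b,i}(u_i))_{i\in I}\in E\}\ \Big|\ \omega^\circ\Big].$$
Distinct groups are more than $8h$ apart, so given $\omega^\circ$ they involve independent variables. Hence, over such configurations,
$$\mathbb M_b=du_1\cdots du_N\ \mathbb E_{\omega^\circ}\bigotimes_I\mu_{b,I}.\tag{5}$$
If $I$ is not crowded, then $\mu_{0,I}=\mu_{1,I}$, by Lemma 6 and independence. For a crowded group we compare first the masses and then the shapes.

Given $F$, Lemma 6 shows that $J_{f_{b,i}}(u_i)$ has the same mean for $b=0,1$. By (3), it deviates from this mean by $O(\iota)$, where $\iota=h^r+\epsilon^{r-1}h^{r-1}$. When the product over $I$ is expanded about these means, the first-order terms have expectation zero. Therefore
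$$|\mu_{1,I}|/|\mu_{0,I}|=1+O(\iota^2).\tag{6}$$

Next, let $\mathbb Q_{b,I}$ and $\mathbb Q_I$ be the laws, given $\omega^\circ$, of $(f_{b,i}(u_i))_{i\in I}$ and $(F(u_i))_{i\in I}$. The difference between these two vectors is centered, independent of $\omega_I$, and of size $O(\delta)$. By Lemma 8 and linearity, adding it amounts to adding to $\omega_I$ an independent centered vector of norm $O(\sum_{i\in I}\lambda_i)$. Lemma 5 gives
$$H^2(\mathbb Q_{b,I},\mathbb Q_I)\lesssim\sum_{i\in I}(1\wedge\lambda_i^4).\tag{7}$$
By (3), $\mu_{b,I}$ has density $(1+O(\alpha^2))\prod_{i\in I}(1+v_i^1)^d$ with respect to $\mathbb Q_{b,I}$. The last product is bounded and is the same function for $b=0,1$. Consequently,
$$H^2(\mu_{0,I},\mu_{1,I})\lesssim\alpha^4+\sum_{i\in I}(1\wedge\lambda_i^4).\tag{8}$$
The masses are of order one, so (8) also holds after normalization.

Let $n_c$ be the number of crowded groups. Let $\mathcal E$ be the event, determined by the $u_i$, that all $\ell_I\ge2h$ and
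$$n_c(\alpha^4+\iota^2)+\sum_{I\text{ crowded}}\sum_{i\in I}(1\wedge\lambda_i^4)\le\sqrt\theta.$$
The first condition fails only if $s_{r+1}(i)\lesssim t$ for some $i$. By (2), this has probability $O(Nt^{d(r+1)})=o(1)$. Also by (2),
$$\mathbb E\,n_c\lesssim Nt^d\le t^{4-4r},\qquad\alpha^4+\iota^2=o(t^{4r-4}).$$
With Lemma 9, this gives $\mathbb P_b(\mathcal E^c)\lesssim\sqrt\theta$ for $b=0,1$.

On $\mathcal E$, the two product measures in (5) have mass ratio $1+O(\sqrt\theta)$ by (6), and their normalizations satisfy $H^2\lesssim\sqrt\theta$ by (8). Integrating, the restrictions of $\mathbb M_0$ and $\mathbb M_1$ to $\mathcal E$ differ in total variation by $O(\theta^{1/4})\,\mathbb M_0(\mathcal E)$. Thus $\mathbb P_0(\cdot\mid\mathcal E)$ and $\mathbb P_1(\cdot\mid\mathcal E)$ are within $O(\theta^{1/4})$, and (4) follows. ∎

### B.2 Proof of Theorem 1(b)

We use only $3n\le N/2$ of the points, and we may treat them as independent draws from the mixture with weights $N_k/N$. Indeed, their true law has a bounded density with respect to this one. The density is a ratio of two multinomial probabilities, and by Stirling's formula the numerator is $\lesssim N^{-(K-1)/2}$ while the denominator is $\gtrsim N^{-(K-1)/2}$.

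**Steps 1 and 2.** Apply Lemma 1 with $\beta=1/2$, and fix a finite $\eta$-net of $\mathcal S$ for the Hausdorff distance. Choose a member $\hat S$ of the net within Hausdorff distance $3\eta$ of the first subsample, and reject if there is none. With probability tending to one, every point of every $S_k$ is within $2\eta$ of that subsample. On this event, $\hat S$ exists when $K=1$, and whenever $\hat S$ exists, Lemma 1 applies to every $S_k$.

Condition on the first subsample and fix a cube $Q\subset\{|u|\le\rho\}$. From now on, retain only the points in $Q\times\{|v|\le\rho\}$. Those from $S_k$ have the form $(U,f_k(U))$, where $U$ has a sub-probability density $p_k\asymp1$ with $\|p_k\|_{r-1}\lesssim1$. Moreover, $|f_k-f_l|\ge\delta$ for $k\ne l$.

Let $\hat f$ minimize $\max_i|V_i-\hat f(U_i)|$ over the second subsample, subject to $\|\hat f\|_r\le C_0$. Reject if the minimum is positive, which does not happen when $K=1$. Otherwise, $g_k=f_k-\hat f$ vanishes at the points of that subsample coming from $S_k$, and Lemma 3 applies to each $g_k$ with $\tau'=0$. We now condition on the second subsample as well.

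**Step 3 when $d\le3$.** Fix a large integer $L$, and then a large constant $L'$. We first find, using only the $U_i$, unit vectors $a^1,\dots,a^L$ with disjoint supports of size at most $r+1$ such that
$$\sum_{j\le L}\Big|\sum_ia_i^j\,g_1(U_i)\Big|^2=O_P(\mathrm{res}_N^2).\tag{9}$$
We use a Poisson$(n/2)$ number of points, so that disjoint regions are independent. This number exceeds $n$ with probability $o(1)$.

For $d=2,3$, divide $Q$ into cubes of side about $L'\epsilon^2$. The number of cubes containing at least two points is a sum of independent indicators with mean $\gtrsim L'^d$. Take a pair in each of $L$ such cubes, with coefficients $\pm1/\sqrt2$. Summing over all pairs this close bounds the expectation of the left side of (9) by a constant times
$$N^2(L'\epsilon^2)^{d+2}\|dg_1\|_{L^2}^2=L'^{\,d+2}\epsilon^4\|dg_1\|_{L^2}^2=O_P(\epsilon^{2r+2}).\tag{10}$$

For $d=1$, divide $Q$ into intervals of length about $\epsilon$. Call an interval good if it contains exactly $r+1$ points which, in some order $x_0,\dots,x_r$, satisfy
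$$\prod_{j=1}^r|x_j-x_0|\le L'\,\mathrm{res}_N.$$
A product of $r$ independent uniform variables is at most $w$ with probability at least $w\log^{r-1}(1/w)/(r-1)!$. Taking $w\asymp L't^r$, each interval is good with probability $\gtrsim L'/N$. In each of $L$ good intervals, take the coefficients of the $r$th divided difference, normalized to unit length. The divided difference of $g_1$ is $O(1)$, and its coefficient at $x_0$ has modulus $1/\prod_j|x_j-x_0|$. This gives (9).

In both cases, the $L$ vectors exist with probability as close to one as we wish when $L'$ is large. Define
$$T=\frac1L\sum_{j\le L}\Big|\sum_ia_i^jW_i\Big|^2.$$
If $K=1$, then $T=O_P(\mathrm{res}_N^2)$ by (9).

Suppose $K\ge2$. Given the $U_i$, the cluster labels are independent and each label has probability at least some $c>0$. Changing the label of the point with the largest $|a_i^j|$ moves the $j$th sum by at least $\delta/\sqrt{r+1}$. Hence $T\ge\delta^2/(4(r+1)L)$ with probability at least $1-(1-c)^L$. We conclude by choosing $L$, $L'$, the threshold and $C$, in that order.

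**Step 3 when $d\ge4$.** Let $\phi_0$ be a bounded even function supported in $\{1/2<|z|\le1\}$ such that $\int\phi_0P=P(0)$ for polynomials of degree less than $2r$. It exists by the Riesz representation theorem in this finite-dimensional space. Put $\phi_s=s^{-d}\phi_0(\cdot/s)$.

For $d\ge5$, let $\phi=\phi_h$. For $d=4$, let $\phi$ be the average of $\phi_s$ over the scales $s=2^{-j}h$ in $[t^{1/8}h,h]$. There are $\asymp\log N$ such scales, and the supports are disjoint. In both cases, $\bar\phi=|\phi|/N+\phi^2/N^2$ satisfies
$$\int\bar\phi\lesssim t^{2r-1},\qquad\epsilon^{4r-4}\int|z|^4\bar\phi(z)\,dz\lesssim h^{4r}.\tag{11}$$
For $d\ge5$, both bounds follow from $\int\bar\phi\lesssim1/(Nt^d)=t^{4r-4}$. For $d=4$, they follow from $\int\bar\phi\lesssim t^{4r-9/2}$ and $\int|z|^4\bar\phi\lesssim h^4/N+1/(N^2\log N)$.

Let $\chi=\chi_0^{2r}$, where $0\le\chi_0\le1$ is smooth, nonzero and compactly supported in the interior of $Q$. Put $\tilde p_k=\chi p_k$. Treating separately the cases $\chi_0(x)\ge\sqrt h$ and $\chi_0(x)<\sqrt h$, we get
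$$\tilde p_k(x+z)=(1+o(1))\tilde p_k(x)+O(h^r),\qquad|z|\le h.\tag{12}$$
Let $M=h\epsilon^{r-1}(\log N)^r$ and $\Psi(w)=|w|^2\wedge M^2$. Define
$$T=\frac1{n(n-1)}\sum_{i\ne j}\chi(U_i)\chi(U_j)\,\phi(U_i-U_j)\,\Psi(W_i-W_j),\tag{13}$$
and
$$\sigma^2=\sum_{k,l}\int\Psi(f_k-f_l)\,\tilde p_k\tilde p_l.$$

Consider a point of $S_k$ above $x$ and a point of $S_l$ above $x+z$. Their residuals differ by $\Delta-e$, where $\Delta=(f_k-f_l)(x)$ and $e=g_l(x+z)-g_l(x)$. On the event in the second part of Lemma 3, $|e|=o(M)$. Distinguishing whether $|\Delta|\le M/2$, we obtain
$$\Psi(\Delta-e)=(1+o(1))\Psi(\Delta)-2\langle\Delta,e\rangle\mathbf 1\{|\Delta|\le M/2\}+|e|^2.$$
Apply (12) to the first term and Lemma 4 to the other two. Since $\int\sqrt{\Psi(\Delta)}\,\tilde p_k\lesssim\sigma$ by the Cauchy–Schwarz inequality,
$$\mathbb ET=(1+o(1))\sigma^2+O(h^r\sigma+h^{2r}).$$

A $U$-statistic with kernel $Y(X_1,X_2)$ has variance $\lesssim n^{-1}\mathbb E(\mathbb E[Y\mid X_1])^2+n^{-2}\mathbb EY^2$. We apply Cauchy–Schwarz with weight $|\phi|$ to the conditional expectation, and use $\Psi(\Delta-e)^2\lesssim M^2\Psi(\Delta)+|e|^4$. With (11) and Lemma 3, this gives
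$$\operatorname{Var}T\lesssim M^2\sigma^2\int\bar\phi+\max_l\|dg_l\|_{L^4}^4\int|z|^4\bar\phi=o(h^{2r})\,\sigma^2+O_P(h^{4r}).$$
Therefore
$$T=(1+o(1))\sigma^2+O_P(\mathrm{res}_N\,\sigma+\mathrm{res}_N^2).$$
If $K=1$, then $\sigma=0$. If $K\ge2$, then $\sigma\gtrsim\delta\wedge M$, and $M\gg\mathrm{res}_N$. Choosing the threshold and then $C$ completes the proof. ∎

## Appendix C: Proofs for the Jitter and for Three Clusters

### C.1 Proof of Theorem 2(a)

Run Steps 1 and 2 of Appendix B.2 with a small $\beta$ and with $\tau_0\ll\beta\wedge\eta\wedge\rho$, keeping $\hat f$ whether or not it interpolates. The minimal residual is $O(\tau)$, so Lemma 3 gives
$$\|dg_1\|_{L^4}\le O_P(\epsilon^{r-1})+C\tau/\epsilon.$$

Write $W_i=g_1(U_i)+\Delta_i$. By Lemma 2, $U_i$ has density $(1+O(\tau))p$, where $p\asymp1$ is proportional to the area element of $f_1$. Moreover,
$$|\Delta_i|\lesssim\tau,\qquad\mathbb E[\Delta_i\mid U_i]=O(\tau^2),\qquad\mathbb E[|\Delta_i|^2\mid U_i]=(1+O(\beta))\,c_q\tau^2,$$
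where $c_q=q/(q+2)$. The constants in this display, and in $1+O(\tau)$, do not depend on $\beta$.

For $d\le3$, put $\hat\tau^2=T/c_q$. By (10), the bound (9) holds with an additional term $O_P(\epsilon^2\tau^2)$. Given the $U_i$, the sums $\sum_ia_i^j\Delta_i$ are independent, of size $O(\tau)$, and have second moment $(1+O(\beta))c_q\tau^2$. For $\beta$ small and $L$ large, the claim follows from Chebyshev's inequality and the triangle inequality.

For $d\ge4$, define $T$ by (13) with $\Psi(w)=|w|^2$, and define $T^0$ by (13) with $\Psi=1$. Let $\Omega=\int\chi^2p^2$. Lemma 4 gives
$$\mathbb ET=2c_q\Omega\tau^2(1+O(\beta))+O(h^{2r})+O(\tau h^2\|dg_1\|_{L^2}^2),$$
where the last term comes from replacing the density of $U_i$ by $p$. Since $\epsilon^2\le h\ll\epsilon$, this term is $o_P(\tau^2+h^{2r})$.

The variance bound of Appendix B.2 now reads $\operatorname{Var}T=o(\tau^4)+O_P(h^{4r})$. Likewise, $T^0=(1+O(\beta))\Omega+o_P(1)$. Hence $\hat\tau^2=(T/(2c_qT^0))_+$ satisfies
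$$|\hat\tau^2-\tau^2|\le(O(\beta)+o_P(1))\tau^2+O_P(\mathrm{res}_N^2).$$
Taking $\beta$ small proves the claim. ∎

### C.2 Proof of Theorem 2(b)

We follow Appendix B.1 with any $0<\delta\le\theta^2h^r$ and without wrinkles. Take
$$\Lambda_0=\mathrm{vol}_d|_{S_F},\qquad\Lambda_1=\mathrm{vol}_D|_{B(S_F,\delta)}\big/\mathrm{vol}_q(\delta B_q).$$
Lebesgue measure is $(1+v^1)^d\,du\,dv$. The section of the tube above $u_i$ depends only on $F$ within $O(\delta)$ of $u_i$. Since $\delta\ll h\le\ell_I$, we may shrink the support of $\psi$ to $\{|y|\le5/2\}$ and retain the factorization (5). We treat every group as crowded.

By Lemma 2, (3) and the symmetry of the ellipsoids, the section above $u$ has $\Lambda_1$-mass $J_F(u)(1+O(\alpha^2\delta+\delta^2))$. So (6) holds with $\iota^2=\alpha^2\delta+\delta^2$.

The same section contains the ball of radius $\delta$ about $F(u)$, and is contained in the ball of radius $\delta'=(1+C\alpha^2)\delta$. Let $\mathbb Q_I^{s}$ be the law obtained from $\mathbb Q_I$ by adding to each point an independent vector uniform in $sB_q$. Then
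$$\mathbb Q_I^{\delta}\ \le\ \prod_{i\in I}(1+v_i^1)^{-d}\,\mu_{1,I}\ \le\ (1+O(\alpha^2))\,\mathbb Q_I^{\delta'}.$$
Both $\mathbb Q_I^\delta$ and $\mathbb Q_I^{\delta'}$ satisfy (7). If $\mu_-\le\mu\le\mu_+$, then $H^2(\mu,\nu)\le H^2(\mu_-,\nu)+H^2(\mu_+,\nu)$, so (8) follows.

For $d\le4$ we have $N\le\epsilon^{-4}$, $\alpha\le\theta\epsilon$ and $\delta\le\theta^2\epsilon^3$. Hence $N(\alpha^4+\iota^2)\lesssim\theta^4$. Lemma 9 covers all groups in these dimensions, and (4) follows as before. ∎

### C.3 Proof of Proposition 1

Work in a three-dimensional slice of the cube. Fix three disjoint segments with endpoints $a_j^\pm$, for $j\in\mathbb Z/3$. Join $a_j^+$ to $a_{j+1}^-$, and $a_j^-$ to $a_{j+1}^+$, by six smooth arcs that are otherwise disjoint from each other and from the segments. At each endpoint, the two arcs continue the segment as $(s,\pm\varphi(s),0)$, where $\varphi$ is flat at 0 and positive for $s>0$.

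Divide each segment into an even number of equal pieces of length $w\sim c'\log N/N$, and let $\delta=w^r$. Replace the segment by the two strands $(s,\pm\delta e^{\mathrm i\vartheta(s)})\in\mathbb R\times\mathbb C$. The angle $\vartheta$ starts at 0 and changes by $+\pi/2$ or $-\pi/2$ on each piece, following a fixed smooth profile that is constant near the ends of the piece. Near each endpoint, add $\delta$ times a fixed cutoff to $\varphi$, so that the arcs meet the strands.

Reversing the sign on one piece changes neither the length of that piece nor the union of the curves outside it. It does exchange the way the two strands pair the four arcs attached to the segment. We consider two configurations.

- In all three segments, each arc leading to segment $j-1$ is paired with an arc leading to segment $j+1$. There are then two closed curves.
- In all three segments, the opposite pairing is used. There are then three closed curves.

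In both configurations, no curve uses both strands of a segment. The curves have bounded $C^r$ norm and converge in $C^1$ to fixed embedded curves, so they belong to $\mathcal S$. They are at least $\delta$ apart and have comparable lengths.

Under each hypothesis, choose the signs uniformly subject to the required pairings, and sample uniformly from the union of the curves. The cluster sizes are then admissible with probability tending to one.

For $c'$ small, each piece contains no sample point with probability at least $N^{-1/2}$, and these events are negatively correlated. By Chebyshev's inequality, every segment has an empty piece with probability tending to one. On this event, reverse the sign on the first empty piece of each segment. This is a measure-preserving bijection between the two hypotheses, and it leaves the data unchanged. The total variation distance between the two laws of the data therefore tends to zero. ∎
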